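\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\pa}{\operatorname{pa}}
\newcommand{\fa}{\operatorname{fa}}
\newcommand{\an}{\operatorname{an}}
\newcommand{\past}{\operatorname{past}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\on}{\mathsf{on}}

\title{Recovering Pearl's Causal Order with Finite Factored Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite factored sets were introduced to infer time from a probability distribution alone, without the list of variables that Pearl's causal inference requires. We ask whether they recover Pearl's conclusions. With the original definition of time they do not: a factored set can explain every independence of a Bayesian network while placing an effect strictly before a cause that Pearl's methods identify. We then coarsen the definition, grouping together factors that an observation entangles. For every directed acyclic graph and almost every distribution on it, the resulting inference returns exactly the ancestor relations shared by all Markov equivalent graphs. The inference is given no variables, and the models it considers may have arbitrary hidden structure. The proof shows that every factorization of the likelihood of a Bayesian network into two independently varying parts respects the order of some equivalent graph.
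\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Causal Inference without Variables}

The theory of inferred causation \citep[ch.~2]{Pearl2000} takes a list of variables and their joint distribution. It finds the directed acyclic graphs that have exactly the independences of the distribution, and reports what these graphs have in common. In the absence of hidden variables, the output is well understood \citep{VermaPearl1990,Meek1995,Chickering1995}.

\citet{Garrabrant2021} pointed out that the list of variables is a substantial input, and proposed finite factored sets as a way of doing without it. In his framework every partition of the sample space is a variable. A model produces the outcome from independent factors, and one variable is before another if it depends on a subset of the other's factors. He proved an analogue of the soundness and completeness of $d$-separation, and gave two examples in which time can be inferred. Both examples use deterministic relations between variables.

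Later work showed that every Bayesian network can be written as a factored set model \citep{Garrabrant2024}, and extended the theory of independence to infinite spaces \citep{Mayer2024}. Writing a network as a model does not tell us what can be inferred from its distribution, because a temporal relation is inferred only when it holds in \emph{every} model of the data. The question that motivated the framework therefore remains. If we take the variables away from Pearl, how much of his causal order can we get back?

We show that for Bayesian networks we can get all of it back, after one change to the definition of time, and that the original definition does not suffice.

The closest earlier results come from statistics. A factorization of a likelihood into a marginal and a conditional with independently varying parameters is called a cut \citep{BarndorffNielsen1978}. The sets of variables that give cuts, and the related notion of collapsibility, have been studied for undirected graphs \citep{AsmussenEdwards1983,Frydenberg1990} and for directed graphs and their equivalence classes \citep{XieGeng2009,Deng2026}. We will need to handle arbitrary factorizations, in which neither part has to be the marginal of anything. \citet{GorgenSmith2018} describe the staged trees that represent a given family of distributions, with a view to causal conclusions that do not depend on the representative. Factored set models need not be trees, and may have hidden state.

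\subsection{Overview}

In Section 2 we recall factored set models and define \emph{modular time}. A module is a set of factors that stays independent of the other factors when the outcome is observed. Modular time compares the modules that two variables depend on. In Section 3 we recall Bayesian networks and say what it means for one of their distributions to be generic.

In Section 4 we relate the tangent spaces of a network's family of distributions to the edges that can be reversed in its graph. In Section 5 we use this to prove our main results. Theorem \ref{thm:cut} says that any factorization of the likelihood respects the order of some Markov equivalent graph. Theorem \ref{thm:main} deduces that a partition is modularly before a set of nodes $W$ in every model of a generic distribution if and only if it is a function of the nodes that are ancestors of $W$ in every equivalent graph.

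In Section 6 we return to the original definition of time. We show that it allows an effect to come strictly before its cause, and that no graph by itself forces one node to come before another. For polytrees with a common alphabet we determine exactly when a node is inferred to come before a set of nodes. Section 7 discusses consequences and open questions.

\section{Models and Modular Time}
\subsection{Factored Set Models}

The definitions in this subsection are from \citet{Garrabrant2021}, written in coordinates. We identify a function on a set with the partition into its fibers.

\begin{definition}[factored set]
A finite factored set $F=(S,B)$ is a product $S=\prod_{b\in B}S_b$ of finitely many finite sets, each with at least two elements. The elements of $B$ are called factors.

For $C\subseteq B$ and $s,t\in S$, let $\chi_C(s,t)$ agree with $s$ on $C$ and with $t$ elsewhere. We say $C$ \emph{splits} $E\subseteq S$ if $\chi_C(s,t)\in E$ for all $s,t\in E$. Equivalently, $E$ is the product of its projections to $C$ and to $B\setminus C$.
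\end{definition}

\begin{definition}[history and orthogonality]
For a partition $X$ of $S$ and a nonempty $E\subseteq S$, the history $h(X|E)$ is the smallest $C\subseteq B$ that splits $E$ and whose coordinates determine $X$ on $E$. We write $h(X)=h(X|S)$. We say $X$ and $Y$ are orthogonal given $Z$ if $h(X|z)\cap h(Y|z)=\emptyset$ for every part $z$ of $Z$.
\end{definition}

The \emph{fundamental theorem} of finite factored sets \citep[Section 5.5]{Garrabrant2021} states that $X$ and $Y$ are orthogonal given $Z$ if and only if they are conditionally independent given $Z$ in every product distribution on $S$.

\begin{definition}[model, before]
A model of a finite set $\Omega$ is a pair $M=(F,f)$, with $F=(S,B)$ a finite factored set and $f:S\to\Omega$. Histories and orthogonality for partitions of $\Omega$ are defined by pulling back along $f$. We say $X$ is before $Y$ in $M$, written $X\leq^M Y$, if $h(X)\subseteq h(Y)$. We say it is strictly before $Y$ if the inclusion is strict.
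\end{definition}

Let $\theta=(\theta_b)_{b\in B}$ range over families of strictly positive distributions on the sets $S_b$. We write $P_\theta$ for the image of their product under $f$, and $\im(M)$ for the set of all $P_\theta$.

\begin{proposition}\label{prop:history}
Let $M$ be a model of $\Omega$, let $X$ be a partition of $\Omega$, and let $b\in B$. The following are equivalent.
\begin{enumerate}
\item $b\notin h(X)$.
\item Changing the coordinate $s_b$ alone never changes the part of $X$ containing $f(s)$.
\item The law of $X$ under $P_\theta$ does not depend on $\theta_b$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first two conditions both say that the coordinates in $B\setminus\{b\}$ determine $X$, and this implies the third. The third extends by continuity to point masses, where it becomes the second.
\end{proof}

\subsection{Modules}

Observing an outcome can make independent factors dependent. We now single out the sets of factors that are never tied to the rest in this way.

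\begin{definition}[module]
A module of a model $M=(F,f)$ is a set $C\subseteq B$ that splits $f^{-1}(\omega)$ for every $\omega\in\Omega$. We call $M$ \emph{unentangled} if every subset of $B$ is a module.
\end{definition}

\begin{proposition}\label{prop:module}
The modules of $M$ include $B$ and are closed under complement and intersection. If $C$ is a module, there are polynomials $\ell_\omega$ and $m_\omega$ with nonnegative coefficients such that
\[
P_\theta(\omega)=\ell_\omega(\theta_C)\,m_\omega(\theta_{B\setminus C})\qquad\text{for all }\omega\in\Omega .
\]
\end{proposition}
\begin{proof}
The first claim follows from $\chi_B(s,t)=s$, $\chi_{B\setminus C}(s,t)=\chi_C(t,s)$, and $\chi_{C\cap D}(s,t)=\chi_C(\chi_D(s,t),t)$. For the second, take the probabilities of the two projections of $f^{-1}(\omega)$.
\end{proof}

Thus the likelihood of any sample of outcomes separates into a term for $\theta_C$ and a term for the remaining parameters. A module is a part of the model that can be fitted to data on its own.

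\begin{definition}[modular time]
The modular history $\bar h(X)$ is the smallest module containing $h(X)$. We say $X$ is modularly before $Y$ in $M$, written $X\preceq^M Y$, if $\bar h(X)\subseteq\bar h(Y)$.
\end{definition}

Clearly $X\leq^M Y$ implies $X\preceq^M Y$. The two relations agree when $M$ is unentangled, and in particular when $f$ is injective.

\subsection{Inference from a Distribution}

\begin{definition}[explaining a distribution]
A model $M$ of $\Omega$ explains a distribution $P$ on $\Omega$ if $P\in\im(M)$ and every conditional independence of $P$, among all partitions of $\Omega$, is a conditional orthogonality in $M$.
\end{definition}

\begin{definition}[inferred time]
We write $X\leq_P Y$ if $X\leq^M Y$ for every model $M$ that explains $P$. We write $X\preceq_P Y$ if $X\preceq^M Y$ for every such $M$.
\end{definition}

These relations depend only on the set $\Omega$ and the numbers $P(\omega)$.

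\citet{Garrabrant2021} defines a relation $X<_D Y$, which holds when $X$ is strictly before $Y$ in every model of a database $D$ of orthogonalities and non-orthogonalities. By the fundamental theorem, the orthogonalities of a model that explains $P$ are exactly the independences of $P$. So if $D$ records independences and dependences of $P$, then $X<_D Y$ implies $X\leq_P Y$, which implies $X\preceq_P Y$. In particular, our negative results about $\leq_P$ also apply to $<_D$.

\section{Bayesian Networks}
\subsection{Graphs and Their Standard Models}

Fix a directed acyclic graph (DAG) $G$ on a finite set $V$. Give each node $v$ a finite set $\Val_v=\{0,1,\dots\}$ of at least two values, and let $\Omega=\prod_v\Val_v$. For $K\subseteq V$, let $X_K$ be the projection of $\Omega$ to the coordinates in $K$.

We write $\pa(v)$ for the parents of $v$, and $\fa(v)=\pa(v)\cup\{v\}$ for its family. We write $\an(K)$ for the ancestors of $K$, including $K$ itself, and call $K$ ancestral if $\an(K)=K$. A \emph{cylinder on $K$} is an event of the form $\{X_K=a\}$. A \emph{context of $v$} is a cylinder on $\pa(v)$.

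Let $\N$ be the set of strictly positive distributions of the form
\[
P(x)=\prod_{v\in V}p_v(x_v\mid x_{\pa(v)}),
\]
where each $p_v$ is a Markov kernel. The kernels are the conditional probabilities of $P$. They identify $\N$ with a product of open simplices, so $\N$ is a connected manifold, and we can speak of its null sets.

Two DAGs on $V$ are (Markov) \emph{equivalent} if they have the same $d$-separations. Equivalent DAGs give the same $\N$. An edge $y\to z$ is \emph{covered} if $\pa(z)=\fa(y)$. Reversing a covered edge gives an equivalent DAG \citep{Chickering1995}.

\begin{definition}[past]
For $W\subseteq V$, let $\past(W)$ be the intersection of the sets $\an_H(W)$ over all DAGs $H$ equivalent to $G$.
\end{definition}

This is the set of nodes that Pearl's theory, without hidden variables, infers to be ancestors of $W$. The next construction is due to \citet{Garrabrant2024}.

\begin{definition}[standard model]
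The standard model $M_G$ has one factor $(v,\pi)$, with values in $\Val_v$, for each node $v$ and context $\pi$ of $v$. The outcome $f(s)$ is computed in topological order. Node $v$ \emph{reads} the factor $(v,\pi)$ for the context $\pi$ given by the values of its parents, and takes the value of that factor.
\end{definition}

\begin{proposition}\label{prop:standard}
The model $M_G$ is unentangled, and $\im(M_G)=\N$. If $X$ is before $X_W$ in $M_G$, then $X$ is a function of $X_{\an(W)}$.
\end{proposition}
\begin{proof}
The fiber $f^{-1}(x)$ fixes the value of one factor for each node and leaves the other factors free. This gives the first two claims.

For the third, $h(X_W)$ contains only factors $(v,\pi)$ with $v\in\an(W)$, so the same holds for $h(X)$. Given $x\in\Omega$, let $s^x$ assign the value $x_v$ to every factor $(v,\pi)$, so that $f(s^x)=x$. If $x$ and $x'$ agree on $\an(W)$, then $s^x$ and $s^{x'}$ agree on $h(X)$, so $x$ and $x'$ lie in the same part of $X$.
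\end{proof}

\subsection{Generic Distributions}

\begin{definition}[generic]
A distribution $P\in\N$ is generic if
\begin{enumerate}
\item every conditional independence of $P$ among partitions of $\Omega$ holds throughout $\N$, and
\item $P\notin\im(M)$ whenever $\im(M)$ is a null subset of $\N$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:generic}
Almost every $P\in\N$ is generic. If $P$ is generic, then a model $M$ explains $P$ if and only if $P\in\im(M)\subseteq\N$, and in that case $\im(M)$ is not null.
\end{proposition}
\begin{proof}
There are finitely many conditional independence statements. Each is a system of polynomial equations in the kernels, so it holds everywhere or on a null set. There are countably many models up to isomorphism. Thus both conditions fail only on a null set.

Suppose $M$ explains $P$. Since $P$ is positive, $f$ is surjective, so every $P_\theta$ is positive. In $P$, each node is independent of its predecessors in a topological order given its parents. These independences are orthogonalities in $M$, so they hold in every $P_\theta$. Hence $\im(M)\subseteq\N$, and it is not null by the second condition.

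Conversely, suppose $P\in\im(M)\subseteq\N$. Every independence of $P$ holds in every $P_\theta$ by the first condition, and so in every product distribution by continuity. By the fundamental theorem, it is an orthogonality.
\end{proof}

\section{Scores and Linked Events}

We want to recognize the reversible edges of $G$ from the shape of $\N$. The tool for this will be an equivalence relation on events, defined using the tangent spaces of $\N$.

\subsection{Scores}

Fix $P\in\N$, and give the functions on $\Omega$ the inner product $\langle g,g'\rangle=\E_P[gg']$.

\begin{definition}[score spaces]
For a node $z$, let $T_z$ be the space of functions $g$ of $X_{\fa(z)}$ with $\E[g\mid X_{\pa(z)}]=0$. For a context $\pi$ of $z$, let $T_{z,\pi}$ be the subspace of $T_z$ of functions that vanish outside $\pi$. Let $T=\sum_z T_z$. For an ancestral set $A$, let $T^A=\sum_{z\notin A}T_z$.
\end{definition}

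\begin{proposition}\label{prop:scores}
Let $A$ be ancestral.
\begin{enumerate}
\item If $z\notin\an(K)$, then $T_z$ is orthogonal to every function of $X_K$. The spaces $T_{z,\pi}$ are mutually orthogonal.
\item An element of $T$ that is a function of $X_A$ lies in $\sum_{z\in A}T_z$. Further, $T^A=\{g\in T\mid\E[g\mid X_A]=0\}$.
\item $T$ is the set of derivatives of $\log P_t$ along smooth curves $P_t$ in $\N$ through $P$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim of part 1 holds because a node is independent of its nondescendants given its parents. Of two distinct nodes, one is not an ancestor of the other's family, and distinct contexts of one node are disjoint. This gives the second claim.

Part 2 follows from part 1, since $T_z$ consists of functions of $X_A$ if $z\in A$ and is orthogonal to all such functions if $z\notin A$.

For part 3, we have $\log P=\sum_z\log p_z$. The kernels vary independently, and the derivative of $\log p_z$ ranges over $T_z$.
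\end{proof}

\subsection{Linked Events}

For the rest of this section, fix a set $A$ that is ancestral in some DAG equivalent to $G$. Call a DAG \emph{admissible} if it is equivalent to $G$ and $A$ is ancestral in it. By parts 2 and 3 of Proposition \ref{prop:scores}, all admissible DAGs give the same space $T^A$.

\begin{definition}[linked]
For a nonempty event $E$, let $d_E=1_E/P(E)$. Two nonempty events $E$ and $E'$ are linked (over $A$) if $d_E-d_{E'}\in T^A$ for every $P\in\N$.
\end{definition}

This is an equivalence relation. It says that we can move probability from $P(\cdot\mid E')$ to $P(\cdot\mid E)$ and, to first order, neither leave $\N$ nor change the law of $X_A$.

\begin{example}
Let $A=\emptyset$. In the graph $a\to c$, all contexts of $c$ are linked. In the graph $a\to c\leftarrow b$, no two contexts of $c$ are linked, since moving probability between them generally makes $X_a$ and $X_b$ dependent.
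\end{example}

If $K\subseteq A$, then distinct cylinders $E$ and $E'$ on $K$ are not linked, because $d_E-d_{E'}$ is a nonzero function of $X_A$. The next lemma treats the remaining case.

\begin{lemma}\label{lem:step}
Work in an admissible DAG. Let $K\not\subseteq A$, let $U=A\cup\an(K)$, and let $z\in K\setminus A$ have no child in $U$. Let $E$ be a cylinder on $K$. Suppose that $E$ is linked to an event $E'\neq E$ that either is a cylinder on $K$ or is determined by $X_{U\setminus\{z\}}$. Then
\begin{enumerate}
\item $K\subseteq\fa(z)$,
\item every context of $z$ that meets $E$ is linked to $E$, and
\item every cylinder on $K$ that differs from $E$ only at $z$ is linked to $E$.
\end{enumerate}
\end{lemma}

Such a node $z$ always exists: take the last node of $K$ in a topological order that begins with $A$.

\begin{proof}
The function $g=d_E-d_{E'}$ lies in $T$ and depends only on $X_U$, so it lies in $\sum_{w\in U}T_w$. Among the families of nodes in $U$, only $\fa(z)$ contains $z$.

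Suppose that $y\in K\setminus\fa(z)$. Then $g$ is the sum of a function that ignores $x_y$ and a function that ignores $x_z$. Start at a point of $E$ and form a square by changing $x_y$, $x_z$, or both. The alternating sum of $g$ over the four corners is zero. Exactly one corner is in $E$, so $d_E$ contributes $1/P(E)$. If $E'$ is determined by $X_{U\setminus\{z\}}$, then $d_{E'}$ contributes zero, a contradiction. If $E'$ is a cylinder on $K$, it contains at most one corner, so we must have $P(E)=P(E')$ for all $P\in\N$. But $E$ and $E'$ are disjoint, and $\N$ contains a product distribution with $P(E)>1/2$. This proves part 1.

Let $a$ be the value that $E$ gives to $z$, and let $\Sigma$ be the set of contexts of $z$ that meet $E$. By part 1, $E$ is the disjoint union of the events $\sigma\cap\{X_z=a\}$ for $\sigma\in\Sigma$. Since $d_{\sigma\cap\{X_z=a\}}-d_\sigma\in T_z$, we have
\begin{equation}\label{eq:average}
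d_E-\bar d_E\in T_z,\qquad\text{where}\quad \bar d_E=\sum_{\sigma\in\Sigma}P(\sigma\mid E)\,d_\sigma .
\end{equation}
Define $\bar d_{E'}$ in the same way if $E'$ is a cylinder on $K$, and let $\bar d_{E'}=d_{E'}$ otherwise. Then $\bar d_E-\bar d_{E'}$ lies in $T^A$ and depends only on the ancestral set $U\setminus\{z\}$. It therefore lies in
\[
T^\circ=\sum_{w\in U\setminus(A\cup\{z\})}T_w .
\]

We now vary the distributions $p_z(\cdot\mid\sigma)$ for $\sigma\in\Sigma$, holding all other parameters fixed. This changes neither $T^\circ$ nor the law of $X_{U\setminus\{z\}}$. Let $(t_\sigma)_{\sigma\in\Sigma}$ be positive numbers with sum 1. For small $\varepsilon>0$, put $p_z(a\mid\sigma)=\varepsilon t_\sigma/P(\sigma)$, and share the remaining probability equally among the other values of $z$. Then $\bar d_E=\sum_\sigma t_\sigma d_\sigma$.

As $\varepsilon\to0$, the function $\bar d_{E'}$ has a limit that does not depend on $t$. Indeed, it does not change at all unless $E'$ is a cylinder on $K$ differing from $E$ only at $z$, and in that case it tends to $\sum_\sigma P(\sigma)d_\sigma/\sum_\sigma P(\sigma)$. Hence the sums $\sum_\sigma t_\sigma d_\sigma$ all lie in one coset of $T^\circ$, and so do the functions $d_\sigma$ themselves.

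The fixed parameters were arbitrary, and $T^\circ\subseteq T^A$, so the contexts in $\Sigma$ are all linked to each other. Now \eqref{eq:average} gives part 2. It also gives part 3, because changing the value of $z$ in $E$ does not change $\Sigma$.
\end{proof}

\subsection{Reversing Edges}

We say that a reversal takes place \emph{within} a set if both ends of the edge lie in that set. If $U$ is ancestral in an admissible DAG, then covered reversals within $U\setminus A$ keep the DAG admissible, keep $U$ ancestral, and do not change the parents of any node outside $U$.

\begin{lemma}\label{lem:reverse}
Let $H$ be admissible, and suppose that two distinct cylinders on $K$ that differ only at $y$ are linked. Then $y\notin A$, and some sequence of covered reversals within $\an_H(K)\setminus A$ turns $H$ into a DAG in which $\fa(y)=K$.
\end{lemma}
\begin{proof}
We use induction on $|\an_H(K)|$, over all admissible $H$ and all $K$. Call the cylinders $E$ and $E'$. Since they are linked, $K\not\subseteq A$. Choose $z$ as in Lemma \ref{lem:step}. Then $z\in K\subseteq\fa(z)$, so $\an(K)=\an(z)$. The set $\an(\pa(z))=\an(K)\setminus\{z\}$ is smaller, so the induction hypothesis applies to contexts of $z$.

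First suppose that $K\neq\fa(z)$, and choose $y'\in\pa(z)\setminus K$. There are two contexts of $z$ that meet $E$ and differ only at $y'$. They are linked by Lemma \ref{lem:step}. By induction, $y'\notin A$, and covered reversals within $\an(\pa(z))\setminus A$ make $\fa(y')$ equal to $\pa(z)$. The edge $y'\to z$ is now covered. Reverse it, and call the result $H'$.

In $H'$ we still have $K\subseteq\fa(z)$, and the set $\an_H(K)$ is still ancestral. Since $y'$ is now a child of $z$, we get $\an_{H'}(K)\subseteq\an_H(K)\setminus\{y'\}$. We finish by applying the induction hypothesis to $H'$ and $K$.

Now suppose that $K=\fa(z)$. If $y=z$, we are done. Otherwise, the contexts of $z$ containing $E$ and $E'$ differ only at $y$. They are linked to $E$ and $E'$ respectively by Lemma \ref{lem:step}, and so to each other. By induction, $y\notin A$, and we can make $\fa(y)$ equal to $\pa(z)$. Reversing the covered edge $y\to z$ then gives $\fa(y)=K$.
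\end{proof}

\begin{lemma}\label{lem:isolate}
Let $v\notin A$, and work in an admissible DAG that minimizes $|\an(v)|$. Then no context of $v$ is linked to another context of $v$, or to a context of a node in $\an(v)\setminus(A\cup\{v\})$.
\end{lemma}
\begin{proof}
Let $K=\pa(v)$. If $K\subseteq A$, then distinct contexts of $v$ are not linked, and $\an(v)\setminus A=\{v\}$.

Otherwise, choose $U$ and $z$ as in Lemma \ref{lem:step}. Every ancestor $w\neq v$ of $v$ lies in $U$, so $z$ is not a parent of $w$. Thus the contexts of $w$ are determined by $X_{U\setminus\{z\}}$, and in particular they differ from the contexts of $v$.

If the claim failed, Lemma \ref{lem:step} would give two linked cylinders on $K$ that differ only at $z$. By Lemma \ref{lem:reverse}, covered reversals within $\an(K)\setminus A$ would make $\fa(z)=K=\pa(v)$, and we could then reverse $z\to v$. In the resulting admissible DAG, the original set $\an(v)$ is still ancestral, and $z$ is no longer an ancestor of $v$. This contradicts minimality.
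\end{proof}

Finally, we note that the linked pairs can be read off from a single typical distribution.

\begin{definition}[separating]
A distribution $P\in\N$ is separating if, for every choice of $A$, and all nonempty events $E$ and $E'$ that are not linked over $A$, we have $d_E-d_{E'}\notin T^A$ at $P$.
\end{definition}

\begin{proposition}\label{prop:separating}
The distributions that are not separating form a closed null subset of $\N$.
\end{proposition}
\begin{proof}
The orthogonal projection onto $T_z$ is $g\mapsto\E[g\mid X_{\fa(z)}]-\E[g\mid X_{\pa(z)}]$. So the squared distance from $d_E-d_{E'}$ to $T^A$ is a continuous rational function on $\N$. If $E$ and $E'$ are not linked, it is not identically zero, and its zero set is closed and null. There are finitely many triples $(A,E,E')$.
\end{proof}

\section{Inferring Modular Time}
\subsection{Factorizations of the Likelihood}

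The following theorem contains the main argument. It does not mention factored sets.

\begin{theorem}\label{thm:cut}
Let $\alpha$ and $\beta$ range independently over connected open subsets of Euclidean spaces. Let
\[
P_{\alpha,\beta}(\omega)=\ell_\omega(\alpha)\,m_\omega(\beta)
\]
be a family of distributions in $\N$ whose image is not null, where the functions $\ell_\omega$ and $m_\omega$ are positive and real analytic. Let $Z$ be the set of nodes $v$ such that the law of $X_v$ does not depend on $\alpha$.

Then $Z$ is ancestral in some DAG equivalent to $G$, and the joint law of $X_Z$ does not depend on $\alpha$.
\end{theorem}

\begin{proof}
Call a quantity \emph{steady} if it does not depend on $\alpha$. Call a point $(\alpha,\beta)$ \emph{good} if the derivative of the family, as a map to $\N$, is surjective there and $P_{\alpha,\beta}$ is separating.

By Sard's theorem the derivative is surjective somewhere, so by analyticity it is surjective on a dense open set. On that set the map is open, so Proposition \ref{prop:separating} shows that good points are dense. To prove that a smooth quantity is steady, it therefore suffices to check that its derivatives in $\alpha$ vanish at good points.

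At a good point, let $\partial$ and $\partial'$ be directional derivatives in $\alpha$ and $\beta$ respectively. Let $\varphi=\partial\log P$ and $\psi=\partial'\log P$. As the directions vary, $\varphi$ and $\psi$ range over subspaces $\Phi$ and $\Psi$ with $\Phi+\Psi=T$. The factorization gives $\partial\partial'\log P=0$, so $\partial\partial'P=\varphi\psi P$. Thus, for every fixed function $g$ on $\Omega$,
\begin{equation}\label{eq:derivatives}
\partial\,\E[g]=\langle\varphi,g\rangle
\qquad\text{and}\qquad
\partial\partial'\,\E[g]=\langle\varphi,\psi g\rangle .
\end{equation}
Taking $g=1$ shows that $\Phi$ and $\Psi$ are orthogonal complements in $T$.

Let $A$ be a maximal set that is ancestral in some equivalent DAG and for which the law of $X_A$ is steady. The empty set has these properties, so $A$ exists, and clearly $A\subseteq Z$. We will show that $A=Z$.

Suppose not. Choose an admissible DAG and a node $v\in Z\setminus A$ together so as to minimize $|\an(v)|$, and work in this DAG. We will show that the kernel $p_v$ and the law of $X_{\pa(v)}$ are both steady. Fix a good point, and write $\varphi_z$ and $\varphi_{z,\pi}$ for the components of $\varphi$ in $T_z$ and $T_{z,\pi}$, and likewise for $\psi$.

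\medskip\noindent
\emph{Step 1: $\Phi$ decomposes along the classes of linked contexts.}
Regard each kernel $p_z$ as a function on $\Omega$. Then $\varphi_z=\partial p_z/p_z$ and $\psi_z=\partial'p_z/p_z$. For $z\in A$, the kernel $p_z$ is steady, so $\Phi\subseteq T^A$. Expanding $\partial\partial'\sum_z\log p_z=0$ gives
\[
\sum_{z\notin A}\varphi_z\psi_z=\sum_{z\notin A}\frac{\partial\partial'p_z}{p_z}.
\]
The right side lies in $T^A$, because $\sum_a\partial\partial'p_z(a\mid\pi)=0$ for every context $\pi$ of $z$. On the left side, $\varphi_z\psi_z=\sum_\pi\varphi_{z,\pi}\psi_{z,\pi}$, and the product $\varphi_{z,\pi}\psi_{z,\pi}$ differs from $\langle\varphi_{z,\pi},\psi_{z,\pi}\rangle d_\pi$ by an element of $T_z$. Hence
\begin{equation}\label{eq:curvature}
\sum_{z\notin A}\sum_{\pi}\langle\varphi_{z,\pi},\psi_{z,\pi}\rangle\,d_\pi\in T^A .
\end{equation}

Since $P$ is separating, two of the functions $d_\pi$ agree modulo $T^A$ exactly when their contexts are linked. Choose a linear functional $\lambda$ that vanishes on $T^A$ and distinguishes these finitely many cosets. Let $L$ be the operator on $T^A$ that multiplies each $T_{z,\pi}$ by $\lambda(d_\pi)$.

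Applying $\lambda$ to \eqref{eq:curvature} gives $\langle L\varphi,\psi\rangle=0$ for all $\varphi\in\Phi$ and $\psi\in\Psi$. Thus $L\Phi\subseteq\Phi$. The projections onto the eigenspaces of $L$ are polynomials in $L$, so they also preserve $\Phi$.

\medskip\noindent
\emph{Step 2: the kernel $p_v$ is steady.}
Let $\varphi\in\Phi$, and let $\pi$ be a context of $v$. Let $\tilde\varphi$ be the sum of the components $\varphi_{z,\rho}$ over all $z\notin A$ and all contexts $\rho$ of $z$ linked to $\pi$. By Step 1, $\tilde\varphi\in\Phi$.

Write $\varphi_{v,\pi}=1_\pi\,\kappa(X_v)$. By Lemma \ref{lem:isolate}, every other term of $\tilde\varphi$ has $z\notin\an(v)$, and so is orthogonal to $\kappa(X_v)$. The law of $X_v$ is steady, so \eqref{eq:derivatives} gives
\[
0=\langle\tilde\varphi,\kappa(X_v)\rangle=\langle\varphi_{v,\pi},\kappa(X_v)\rangle=\langle\varphi_{v,\pi},\varphi_{v,\pi}\rangle .
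\]
Hence $\varphi_v=0$ for all $\varphi\in\Phi$. This holds at every good point, so $p_v$ is steady. It also shows that $T_v\subseteq\Psi$.

\medskip\noindent
\emph{Step 3: the law of $X_{\pa(v)}$ is steady.}
Let $\pi$ be a context of $v$. Now choose $\kappa$ to be any nonzero function on $\Val_v$ with $\E[\kappa(X_v)\mid\pi]=0$ at our good point. Then $\psi=1_\pi\,\kappa(X_v)$ lies in $T_v\subseteq\Psi$. Since $\E[\kappa(X_v)]$ is steady, the second identity in \eqref{eq:derivatives} gives
\[
\langle\varphi,1_\pi\,\kappa(X_v)^2\rangle=0\qquad\text{for all }\varphi\in\Phi .
\]
Let $c=\E[\kappa(X_v)^2\mid\pi]$, which is positive. The function $1_\pi\,\kappa(X_v)^2-c1_\pi$ lies in $T_v$, and so is orthogonal to $\Phi$. Therefore $\partial P(\pi)=\langle\varphi,1_\pi\rangle=0$, as required.

\medskip
By Step 3, $\pa(v)\subseteq Z$. A parent of $v$ has fewer ancestors than $v$, so our choice of $v$ forces $\pa(v)\subseteq A$. Then $A\cup\{v\}$ is ancestral, and its joint law is steady by Step 2. This contradicts the maximality of $A$.
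\end{proof}

The orthogonality of $\Phi$ and $\Psi$ is a classical property of factorized likelihoods. In the language of information geometry \citep{AmariNagaoka2000}, when $A$ is empty the operator $L$ is essentially a shape operator of $\N$ for the exponential connection. So the proof reads the causal order from the way $\N$ curves inside the simplex.

\subsection{The Recovery Theorem}

We can now determine the inferred past of any set of nodes, among all partitions of $\Omega$.

\begin{theorem}\label{thm:main}
Let $G$ be any DAG, let $P\in\N$ be generic, let $W\subseteq V$, and let $X$ be any partition of $\Omega$. The following are equivalent.
\begin{enumerate}
\item $X$ is a function of $X_{\past(W)}$.
\item $X\preceq_P X_W$.
\item $X$ is before $X_W$ in every unentangled model that explains $P$.
\end{enumerate}
In particular, $X_u\preceq_P X_v$ if and only if $u$ is an ancestor of $v$ in every DAG equivalent to $G$.
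\end{theorem}
\begin{proof}
Assume condition 1, and let $M$ explain $P$. Let $C=B\setminus\bar h(X_W)$, which is a module. By Propositions \ref{prop:module} and \ref{prop:generic}, Theorem \ref{thm:cut} applies with $\alpha=\theta_C$ and $\beta=\theta_{B\setminus C}$. The resulting set $Z$ contains $W$ by Proposition \ref{prop:history}. Since $Z$ is ancestral in an equivalent DAG, it contains $\past(W)$. So $X$ is a function of $X_Z$, and its law does not depend on $\theta_C$. By Proposition \ref{prop:history}, $h(X)\subseteq\bar h(X_W)$, and so $\bar h(X)\subseteq\bar h(X_W)$. This gives condition 2.

Condition 2 implies condition 3, because the two notions of time agree in unentangled models.

Assume condition 3, and let $H$ be equivalent to $G$. By Propositions \ref{prop:standard} and \ref{prop:generic}, $M_H$ is unentangled and explains $P$. Thus $X$ is a function of $X_{\an_H(W)}$, by Proposition \ref{prop:standard}. As $H$ was arbitrary, changing a single coordinate outside $\past(W)$ never changes $X$. This gives condition 1.
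\end{proof}

\begin{example}
Let $G$ have edges $u\to a$, $u\to b$, $a\to v$, and $b\to v$. Either edge at $u$ can be reversed, but they cannot both be reversed, so $\past(\{v\})=V$. For generic $P$, we get $X_u\preceq_P X_v$, although neither $X_u\preceq_P X_a$ nor $X_u\preceq_P X_b$ holds.
\end{example}

\section{Inferring Time without Modules}

We now show that Theorem \ref{thm:main} fails for $\leq_P$. Throughout this section, $P\in\N$ is generic.

\subsection{Adding a Switch}

Our counterexamples modify the standard model when an extra factor is turned on.

\begin{definition}[extension]
A model $M$ extends $M_G$ if its factors include those of $M_G$ and a further factor $e$, called the switch, and its outcome agrees with that of $M_G$ whenever $e$ takes a distinguished value $\off$.
\end{definition}

\begin{lemma}\label{lem:switch}
If $M$ extends $M_G$ and $\im(M)\subseteq\N$, then $\im(M)=\N$. In particular, $M$ explains every generic distribution.
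\end{lemma}
\begin{proof}
Give $\off$ probability $1-\varepsilon$, share the rest equally among the other values of $e$, and make the other new factors uniform. The kernels of the resulting distribution are smooth functions of $\varepsilon$ and the parameters of the standard factors, and at $\varepsilon=0$ they equal those parameters. By the implicit function theorem, any given positive kernels are attained for some $\varepsilon>0$. The last claim follows from Proposition \ref{prop:generic}.
\end{proof}

In each construction below, the nodes that we do not mention read their standard factors, using the actual values of their parents. We have $f(s)=x$ exactly when the rule for each node $v$ returns $x_v$ on being given $x_{\pa(v)}$. We check $\im(M)\subseteq\N$ by writing the probability of this event as a product of kernels. Here $p_v$ denotes the distributions of the standard factors of $v$, and $u^\circ$ denotes the value of the standard factor that $u$ would ordinarily read.

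\begin{proposition}\label{prop:one}
If $u\notin W$ and at most one child of $u$ lies in $\an(W)$, then $X_u\not\leq_P X_W$.
\end{proposition}
\begin{proof}
If no child lies in $\an(W)$, use $M_G$. Otherwise, let $w$ be that child. Add a switch $e\in\{\off,\on\}$ and a factor $c\in\{0,1\}$. When $e=\on$ and $u^\circ=1$, set $X_u=c$, and let $w$ read its factor as though $X_u$ were $0$. Make no change otherwise.

Clearly $c\in h(X_u)$. By induction along a topological order, changing $c$ changes no node in $\an(W)\setminus\{u\}$. So $c\notin h(X_W)$.

Fix a context $\pi$ of $u$ and values $\tau$ for the other parents of $w$. Let $q(a\mid\pi)$ be the probability that the rule for $u$ returns $a$. For $a\neq1$, the rules for $u$ and $w$ return $(a,y)$ with probability $q(a\mid\pi)\,p_w(y\mid a,\tau)$. For $a=1$, the probability is
\[
p_u(1\mid\pi)\bigl[\Pr(e=\off)\,p_w(y\mid1,\tau)+\Pr(e=\on,c=1)\,p_w(y\mid0,\tau)\bigr].
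\]
The sum of the bracket over $y$ is a constant, so this is also $q(a\mid\pi)$ times a kernel for $w$. The other nodes use other factors. Thus $\im(M)\subseteq\N$, and Lemma \ref{lem:switch} applies.
\end{proof}

\begin{proposition}\label{prop:two}
If $u\notin W$ has no parents and exactly two of its children lie in $\an(W)$, then $X_u\not\leq_P X_W$.
\end{proposition}
\begin{proof}
Call these children $w_0$ and $w_1$, and add $e$ and $c$ as before. When $e=\on$, set $X_u=c$, and let each $w_i$ read its factor as though $X_u$ were $i$. Again $c\in h(X_u)\setminus h(X_W)$.

Given values $\tau_i$ for the other parents of $w_i$, the three rules return $(0,y_0,y_1)$ with probability
\[
p_{w_0}(y_0\mid0,\tau_0)\bigl[\Pr(e=\off)\,p_u(0)\,p_{w_1}(y_1\mid0,\tau_1)+\Pr(e=\on,c=0)\,p_{w_1}(y_1\mid1,\tau_1)\bigr].
\]
The bracket is $\Pr(X_u=0)$ times a kernel for $w_1$. The value $X_u=1$ is symmetric, and the other values occur only when $e=\off$. So Lemma \ref{lem:switch} applies.
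\end{proof}

\subsection{An Effect before Its Cause}

\begin{theorem}\label{thm:reversal}
Suppose that $u$ is the only parent of $v$, and that $|\Val_u|\geq3$. Then there is a model that explains every generic distribution, in which $X_v$ is strictly before $X_u$.
\end{theorem}
\begin{proof}
Let $y_a$ be the value of the factor $(v,\{X_u=a\})$. Add a factor $c\in\{0,1\}$ and a switch $e\in\{\off,\on\}\cup\Val_u$. Let $t(0)=2$, and let $t(a)=0$ for $a\neq0$, so that $t(a)\notin\{a,1\}$. Define
\[
(\gamma,\eta)=
\begin{cases}
(c,\,y_0)&\text{if }e=\on,\\
(t(a),\,y_{t(a)})&\text{if }e=a\in\Val_u\text{ and }y_a=0,\\
(1,\,y_1)&\text{otherwise.}
\end{cases}
\]
If $u^\circ=1$, set $(X_u,X_v)=(\gamma,\eta)$. Make no change otherwise. This model extends $M_G$.

For $a\neq1$, the event $\{\gamma=a\}$ does not depend on $y_a$, and on this event $\eta=y_a$. So in a context $\pi$ of $u$, the two rules return $(a,y)$ with probability
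\[
\bigl[p_u(a\mid\pi)+p_u(1\mid\pi)\Pr(\gamma=a)\bigr]\,p_v(y\mid a).
\]
They return $(1,y)$ with probability $p_u(1\mid\pi)\Pr(\gamma=1)\cdot\Pr(\eta=y\mid\gamma=1)$. In both cases the conditional law of $X_v$ given $X_u$ does not depend on $\pi$. The other nodes use other factors, so Lemma \ref{lem:switch} applies.

The value of $X_v$ is a function of $u^\circ$, $e$, and the $y_a$. In particular, $c\notin h(X_v)$. Setting $e=\off$ shows that every factor in the history of $u^\circ$ is in $h(X_u)$. When $u^\circ=1$, each of the factors $e$, $c$, and $y_a$ can change $X_u=\gamma$. Hence $h(X_v)\subsetneq h(X_u)$.
\end{proof}

\begin{example}
Let $G$ have edges $a\to u$, $b\to u$, and $u\to v$. This is the basic case in which Pearl's theory concludes that $u$ causes $v$ even when hidden common causes are allowed \citep[ch.~2]{Pearl2000}. If $X_u$ has three values, Theorem \ref{thm:reversal} gives a model with exactly the same distributions and orthogonalities as $M_G$, in which $X_v$ comes strictly first. By Theorem \ref{thm:main}, $X_u$ and $X_v$ have the same modular history in this model.
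\end{example}

\subsection{Variables with Many Values}

The previous constructions needed hypotheses on the graph. The next one works for any node of any graph, provided that the node has enough values.

\begin{theorem}\label{thm:many}
Let $u\in V$. For each child $w$ of $u$, let $k_w$ be the number of joint values of $\pa(w)\setminus\{u\}$, and let $n=\prod_w|\Val_w|^{k_w}$. If $|\Val_u|\geq n+2$, then $X_u\not\leq_P X_W$ for every $W\subseteq V\setminus\{u\}$.
\end{theorem}
\begin{proof}
For $a\in\Val_u$, consider the factors $(w,\pi)$ where $w$ is a child of $u$ and $\pi$ gives $u$ the value $a$. Let $r_a$ be their joint value, which describes how the children would respond to $X_u=a$. Different values of $a$ use disjoint sets of factors. Each $r_a$ ranges over the same set of $n$ responses, which we identify with the standard basis of $\mathbb{R}^n$.

For $0\leq a\leq n$, let
\[
D_a=(-1)^a\det(r_0,\dots,r_{a-1},r_{a+1},\dots,r_n).
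\]
Then $D_a$ does not depend on $r_a$, and $\sum_aD_ar_a=0$ by Cramer's rule. If some basis vector is missing from $r_0,\dots,r_n$, every $D_a$ is zero. Otherwise there is exactly one pair $a\neq a'$ with $r_a=r_{a'}$. In that case $\{D_a,D_{a'}\}=\{1,-1\}$, and the other determinants are zero.

Add a switch $e\in\{\off,\on\}$ and a factor $c\in\{1,-1\}$. When $e=\on$, let $X_u$ be the unique $a\leq n$ with $D_a=c$, or $n+1$ if there is none. Changing $c$ sometimes changes $X_u$, but only between values with the same response. So $c\in h(X_u)$, while $c$ is in the history of no other node.

In a context $\pi$, the event that the rule for $u$ returns $a$ depends only on $e$, $c$, the factor $(u,\pi)$, and the responses $r_{a'}$ with $a'\neq a$. At an outcome $x$ with $x_u=a$, no other node reads any of these factors. So the probability of $x$ is the probability of this event times $\prod_{v\neq u}p_v(x_v\mid x_{\pa(v)})$, and Lemma \ref{lem:switch} applies.
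\end{proof}

\subsection{Polytrees}

The original definition does sometimes infer time from a Bayesian network. We determine when this happens for polytrees, the DAGs whose underlying undirected graph has no cycle.

We use the following case of a theorem of \citet{Kruskal1977}, in the form used for latent class models by \citet{Allman2009}. Suppose that three variables are mutually independent given a fourth, that all four have $k\geq 2$ values of positive probability, and that the three matrices of conditional probabilities are invertible. Then the joint law of the three determines the law of the fourth, up to a permutation of its values.

\begin{definition}[witnesses]
Let $G$ be a polytree, and let $u\notin W$. The number of witnesses of $u$ for $W$ is the number of children of $u$ in $\an(W)$, increased by one if at least one of the following holds.
\begin{enumerate}
\item Some node of $W$ that is not a descendant of $u$ has a common ancestor with $u$.
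\item At least two ancestors of $u$ have no parents.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:polytree}
Let $G$ be a polytree whose nodes all have the same number of values, and let $u\notin W$. Then $X_u\leq_P X_W$ if and only if $u$ has at least three witnesses for $W$.
\end{theorem}
\begin{proof}
Suppose there are at most two witnesses. By Proposition \ref{prop:one}, we may assume that exactly two children of $u$ lie in $\an(W)$, so that neither condition in the definition holds. Since $G$ is a polytree and the second condition fails, the ancestors of $u$ form a directed path. Reverse its edges one at a time, starting from the top. Each edge is covered when it is reversed, and at the end $u$ has no parents.

If $u$ gained a child, then every descendant of that child had a common ancestor with $u$ in $G$ and was not a descendant of $u$. None of them is in $W$, since the first condition fails. So Proposition \ref{prop:two} applies to the new graph, and $X_u\not\leq_P X_W$.

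Now suppose there are at least three witnesses. Let $M$ explain $P$, and let $b\notin h(X_W)$. We must show that $b\notin h(X_u)$.

Each child of $u$ in $\an(W)$ has a descendant in $W$, and $b$ is not in the history of that descendant. If either condition in the definition holds, there is also a nondescendant $w$ of $u$ that has a common ancestor with $u$ and satisfies $b\notin h(X_w)$. For the first condition this is immediate. For the second, two parentless ancestors are independent in $P$, so their histories in $M$ are disjoint, and one of them omits $b$.

We thus have nodes $w_1,w_2,w_3$ whose histories omit $b$, joined to $u$ by paths without colliders. These paths meet $u$ along distinct edges, at most one of which points into $u$. By $d$-separation, the three nodes are mutually independent given $X_u$ throughout $\N$. By Proposition \ref{prop:history}, their joint law does not depend on $\theta_b$.

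The determinant of the matrix of conditional probabilities of $X_{w_i}$ given $X_u$ is a rational function on $\N$. It is not identically zero: it tends to 1 if the top node of the path is uniform and each other node on the path copies its parent on the path with probability tending to 1. Since $\im(M)$ is not null, these determinants are nonzero rational functions of $\theta$. So all three matrices are invertible on a dense open set of $\theta$.

Vary $\theta_b$ near a point of this set. By Kruskal's theorem, the law of $X_u$ takes only finitely many values, so it is locally constant. By density, it does not depend on $\theta_b$ anywhere. Thus $b\notin h(X_u)$.
\end{proof}

For example, if $G$ consists of a node and its children, all with the same number of values, then that node is inferred to come before any three of its children taken together. It is not inferred to come before any two. In modular time, two suffice.

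\section{Applications and Future Work}

\subsection{The Choice of Variables}

Theorem \ref{thm:main} says that $X_{\past(W)}$ is the finest partition $X$ with $X\preceq_P X_W$. So a reasoner who knows $P$ and the single partition $X_W$ can find the partition formed by its inferred ancestors, without being shown any other variable. In particular, Pearl's conclusion does not depend on how the rest of the sample space is divided into variables.

\begin{corollary}
Suppose $\Omega$ is written as a product of variables in two ways, and $P$ is generic both for a DAG $G$ on the variables $X_v$ and for a DAG $G'$ on the variables $X'_v$. If $X_W$ and $X'_{W'}$ are the same partition, then so are $X_{\past_G(W)}$ and $X'_{\past_{G'}(W')}$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}, each is the finest partition $X$ with $X\preceq_P X_W$.
\end{proof}

\subsection{Hidden Common Causes}

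The models in Theorem \ref{thm:main} may contain hidden common causes. In a network with such causes, the factors belonging to one confounded component, in the sense of \citet{TianPearl2002}, form a module. Modular time need not distinguish a hidden cause from the mechanisms it confounds. For this reason $X_u\preceq_P X_v$ does not by itself say that an intervention on $X_u$ would affect $X_v$.

We assumed that $P$ itself comes from a network without hidden variables. It remains to determine $\preceq_P$ for generic margins of such networks, where the analogue of the operator $L$ need not be diagonal.

\subsection{Determinism and Orthogonality Databases}

Our proofs use positivity and genericity, and Theorem \ref{thm:main} requires the later partition to be a set of nodes. We do not know the inferred past of an arbitrary partition, or the analogue of the theorem for networks with deterministic nodes. Since $<_D$ implies $\preceq_P$, the precedences that \citet{Garrabrant2021} derives from determinism remain valid in modular time, though possibly without strictness.

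Finally, we required a model to produce $P$ as well as to match its independences. This is what ensures that its image is not null. We leave open how much of Theorem \ref{thm:main} survives when only the orthogonality database of $P$ is given.

\end{document}
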